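\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\est}[1]{\widehat{#1}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\ResHat}{ResHat}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\title{An Elimination Analysis of Demixing in\\ Mutual Contamination Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mutual contamination model describes data drawn from several unknown mixtures of the same unknown base distributions. Katz-Samuels and Scott proved that their Demix algorithm recovers the base distributions, on any measurable space, when these are jointly irreducible and the mixing matrix is invertible. We give a short, self-contained proof of this theorem, for the same algorithm and under the same hypotheses, by treating the main loop as a step of Gaussian elimination. The proof uses one formula and one lemma of linear algebra. We also give a short proof of their finite sample guarantee, with an error rate, after replacing their penalized estimator of mixing weights by a trimmed one. An example shows that the guarantee fails for the estimator as originally defined.
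\end{abstract}

\section{Introduction}

Let $P_1,\ldots,P_L$, $L\geq 2$, be unknown probability distributions on a measurable space, the \emph{base distributions}. Under a mutual contamination model \citep{bs14}, the data are i.i.d.\ samples of sizes $n_1,\ldots,n_L$ from the \emph{contaminated distributions}
\begin{equation*}
\tilde P_i=\sum_{j=1}^L \pi_{i,j}P_j, \qquad i=1,\ldots,L,
\end{equation*}
where the \emph{mixing matrix} $\bm\Pi=(\pi_{i,j})$ is stochastic and also unknown. To \emph{demix} the model is to find the $P_j$s in some order. In the \emph{partial label} problem, one is told which entries of $\bm\Pi$ are positive and must find the correct order as well.

The main theorem of \citet[Theorem 2]{ks16} says that a randomized recursive algorithm, Demix, solves the demixing problem with probability one when it is given the $\tilde P_i$s. Apart from forming mixtures, Demix needs a single operation: subtracting from one distribution as much as possible of another. The theorem is the basis of their finite sample result (their Theorem 4) for an empirical algorithm, DemixHat.

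If the inputs are written as rows of coefficients, this subtraction is a row operation, and the column that it clears is chosen by a minimum ratio test. Demix is correct for two reasons: row operations lose no rank, and a random row has no ties in the ratio test.

This paper does three things. (i) We turn these two observations into a complete proof of the Demix theorem (Theorem \ref{demix}). The proof occupies Sections \ref{app_general} and \ref{app_demix} and quotes no earlier result. (ii) We deduce the finite sample guarantee from a single stability bound for a trimmed estimator (Theorem \ref{estim}). (iii) We show that the original estimator has to be changed, because with it DemixHat can be inconsistent (Proposition \ref{counter}).

\subsection{Notation}
We write $[L]=\{1,\ldots,L\}$ and $\bm P=(P_1,\ldots,P_L)^T$. The set of probability vectors in $\R^L$ is $\Delta_L$, the standard basis is $\bm e_1,\ldots,\bm e_L$, and the rows of $\bm\Pi$ are $\bm\pi_1^T,\ldots,\bm\pi_L^T$. The $j$th coordinates of $\bm x$ and $\bm x_i$ are $x_j$ and $x_{i,j}$. Inequalities between vectors hold in every coordinate, and inequalities between measures hold on every measurable set.

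\section{Related Work}

The operator $\kappa^*$ defined below comes from \citet{bls10}, and joint irreducibility comes from \citet{bs14}. The idea of replacing distributions by their coefficient vectors is used by both \citet{bs14} and \citet{ks16}. Our formula \eqref{ratio} is the finite case of the description of $\kappa^*$ as an infimum of ratios in \citet{bls10}. It is also the ratio test of the simplex method \citep{dantzig}, from which we borrow the word ``pivot''.

\subsection{The Demixing Problem}
The closest work is the proof of \citet{ks16} and its journal version \citep[Appendix D]{kbs19}. The former draws on four lemmas and three propositions of that paper, and on three lemmas of \citet{bs14}. It establishes continuity of residues, tracks linear independence through each operation by separate inductions, and bounds the affine dimensions of intersections of polytopes. We keep its outer induction, which mirrors the recursion in the algorithm. In place of the independence lemma, we write down the inverse of the main loop. In place of the dimension count and the continuity lemma, we use the fact that a nonzero linear form is almost surely nonzero at a random point.

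More recently, \citet{ft26} and \citet{bipp26} have identified $\bm\Pi$ from the simplex traced out by the posterior probabilities of the sample index. Their arguments are short, but they assume that each base distribution has a region to itself, which is stronger than joint irreducibility, and they do not prove that Demix is correct.

\subsection{Estimation of Residues}
\citet{scott15} obtained a rate for estimating $\kappa^*$ by using a set on which the infimum of ratios is attained, and we use such sets in the same way. \citet{ks16} devote seven lemmas to carrying that rate through the recursion. We discard small denominators instead. This is a standard device in ratio estimation. What matters here is that the cutoff can decrease so slowly that the device may be iterated.

\section{Sufficient Conditions}

We use the hypotheses of \citet{ks16}, with their labels.
\begin{description}
\item[(A$'$)] The $P_j$s are \emph{jointly irreducible}: if $\bm c\in\R^L$ and $\bm c^T\bm P$ is a distribution, then $\bm c\geq 0$.
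\item[(B$'$)] The vectors $\bm\pi_1,\ldots,\bm\pi_L$ are linearly independent.
\end{description}
Estimation takes place on $\R^d$ and calls for a stronger form of \textbf{(A$'$)}. Partial labels call for one further condition.
\begin{description}
\item[(A$''$)] For each $j$, some point of $\supp(P_j)$ lies outside $\bigcup_{k\neq j}\supp(P_k)$.
\item[(C)] The binary matrix $\bm\Pi^+=(\bm 1_{\{\pi_{i,j}>0\}})$ has distinct columns.
\end{description}
Supports are closed, so \textbf{(A$''$)} provides open balls $B_j$ with $P_j(B_j)>0$ and $P_k(B_j)=0$ for $k\neq j$. Evaluating $\bm c^T\bm P$ on these balls shows that \textbf{(A$''$)} implies \textbf{(A$'$)}. Both conditions pass to subfamilies of the $P_j$s.

\section{Population Case}

Here the $\tilde P_i$s are known exactly. All proofs are given in full in the Appendix.

\subsection{Background}
For distributions $F$ and $H$, let
\begin{equation*}
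\kappa^*(F\mid H)=\max\{\kappa\geq 0 : \kappa H\leq F\}.
\end{equation*}
Comparing total masses shows that $\kappa^*(F\mid H)\leq 1$, with equality exactly when $F=H$. For $F\neq H$, the \emph{residue} is the distribution\footnote{The pseudocode of \citet{ks16} has $1-H$ in place of $H$ in this formula and in its empirical version. We follow their definition of the residue and treat this as a misprint.}
\begin{equation*}
\Res(F\mid H)=\frac{F-\kappa H}{1-\kappa},\qquad \kappa=\kappa^*(F\mid H).
\end{equation*}

\subsection{Mixture Proportions}
We call $\bm x\in\Delta_L$ the \emph{mixture proportion} of the distribution $\bm x^T\bm P$.
\begin{prop}\label{coords}
Under \textbf{(A$'$)}, the map $\bm c\mapsto\bm c^T\bm P$ is injective, and for $\bm x,\bm y\in\Delta_L$,
\begin{equation}\label{ratio}
\kappa^*(\bm x^T\bm P\mid \bm y^T\bm P)=\min_{j:\,y_j>0}\frac{x_j}{y_j}.
\end{equation}
\end{prop}
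We therefore identify mixtures with their proportions, and write $\kappa^*(\bm x\mid\bm y)$ and $\Res(\bm x\mid\bm y)$. An index attaining the minimum in \eqref{ratio} is a \emph{pivot} of $(\bm x,\bm y)$. For $\bm x\neq\bm y$, the residue $\Res(\bm x\mid\bm y)$ is again a probability vector, and \emph{it vanishes at every pivot}.

\subsection{The Demix Algorithm}
Algorithm \ref{alg} is the Demix algorithm of \citet{ks16}. We have written their subroutine FaceTest in line: it accepts exactly when $T_m<1$. Each call draws its weights $\bm w$ independently of everything else.

\begin{algorithm}[ht]
\caption{Demix$(S_1,\ldots,S_K)$}\label{alg}
\begin{algorithmic}[1]
\IF{$K=2$}
\RETURN $(\Res(S_1\mid S_2),\ \Res(S_2\mid S_1))$
\ENDIF
\STATE draw $\bm w=(w_2,\ldots,w_K)$ uniformly from $\Delta_{K-1}$; \ $Q\leftarrow\sum_{i=2}^K w_iS_i$; \ $m\leftarrow 1$
\REPEAT
\STATE $m\leftarrow m+1$
\STATE $X_i\leftarrow\frac1m S_i+\frac{m-1}{m}Q$ \ and \ $R_i\leftarrow\Res(X_i\mid S_1)$, \ for $i=2,\ldots,K$
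\STATE $T_m\leftarrow\max_{i\neq k}\kappa^*\big(R_i\mid\Res(R_i\mid R_k)\big)$
\UNTIL{$T_m<1$}
\STATE $(Q_1,\ldots,Q_{K-1})\leftarrow\text{Demix}(R_2,\ldots,R_K)$
\STATE $Q_K\leftarrow\frac1K\sum_{i=1}^K S_i$
\FOR{$i=1,\ldots,K-1$}
\STATE $Q_K\leftarrow\Res(Q_K\mid Q_i)$
\ENDFOR
\RETURN $(Q_1,\ldots,Q_K)$
\end{algorithmic}
\end{algorithm}

In terms of proportions, the main loop moves rows $2,\ldots,K$ toward a random point until subtracting the first row clears the same column in all of them. The recursive call handles the remaining columns, and the last loop is back substitution.

\begin{thm}[{\citealp[Theorem 2]{ks16}}]\label{demix}
Assume \textbf{(A$'$)} and \textbf{(B$'$)}. Almost surely, $\mathrm{Demix}(\tilde P_1,\ldots,\tilde P_L)$ halts and outputs $P_1,\ldots,P_L$ in some order.
\end{thm}

\subsection{The Partial Label Problem}
Formula \eqref{ratio} gives $\kappa^*(\tilde P_i\mid P_j)=\pi_{i,j}$, so the following is immediate.
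\begin{cor}\label{partial}
Assume \textbf{(A$'$)}, \textbf{(B$'$)} and \textbf{(C)}. Almost surely, each output $Q_k$ of Demix equals $P_j$, where $j$ is the index of the unique column of $\bm\Pi^+$ equal to $(\bm 1_{\{\kappa^*(\tilde P_i\mid Q_k)>0\}})_{i\in[L]}$.
\end{cor}
Labeling by these indicators is the idea behind the VertexTest routine of \citet{ks16}. Their Theorem 3 reaches the same recovery guarantee through a separate algorithm, which we do not analyze.

\section{Estimation}

Let the sample space be $\R^d$, let $\sE$ be any class of Borel sets of finite VC dimension, and put $\|F\|=\sup_{E\in\sE}|F(E)|$. As usual, suprema over $\sE$ are taken to be measurable. Adding the open balls to $\sE$ keeps the VC dimension finite and can only increase $\|\cdot\|$, so we assume that $\sE$ contains them. Let $\tilde P_i^\dagger$ be the empirical distribution of the $i$th sample. Limits are taken as $N=\min_i n_i\to\infty$.

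\begin{defn}
A random variable $Z$ is \emph{negligible} if $N^\alpha Z\to0$ in probability for every $\alpha<1/2$. A random signed measure $\est F$ is \emph{accurate} for $F$ if $\|\est F-F\|$ is negligible. An estimate is assigned infinite error on the event that it is undefined.
\end{defn}

If $\sE$ has VC dimension $V$, the VC inequality \citep[Chapters 12 and 13]{dgl} states that
$\Pr(\|\tilde P_i^\dagger-\tilde P_i\|>t)\leq 8(n_i+1)^Ve^{-n_it^2/32}$ for $t>0$.
Hence $\tilde P_i^\dagger$ is accurate for $\tilde P_i$. Fixed convex combinations of accurate estimates are clearly accurate.

A negligible quantity stays negligible when multiplied by $\log N$. With this in mind, we set $\tau=1/\log N$ and define
\begin{equation}\label{trim}
\est\kappa=\est\kappa(\est F\mid\est H)=\inf_{E\in\sE:\ \est H(E)\geq\tau}\frac{\est F(E)}{\est H(E)},
\qquad
\ResHat(\est F\mid\est H)=\frac{\est F-\est\kappa\est H}{1-\est\kappa}.
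\end{equation}

\begin{prop}\label{stable}
Assume \textbf{(A$''$)}, and let $\est F,\est H$ be accurate for $F,H\in\conv(P_1,\ldots,P_L)$. Then $\est\kappa(\est F\mid\est H)-\kappa^*(F\mid H)$ is negligible. If $F\neq H$, then $\ResHat(\est F\mid\est H)$ is accurate for $\Res(F\mid H)$.
\end{prop}

Following \citet{ks16}, DemixHat is Algorithm \ref{alg} with $\est\kappa$ and $\ResHat$ in place of $\kappa^*$ and $\Res$, and with the stopping rule $\est T_m<1-2^{-m-1}$. Our only change is the definition of $\est\kappa$.

\begin{thm}\label{estim}
Assume \textbf{(A$''$)} and \textbf{(B$'$)}, and let $0<\alpha<1/2$. With probability tending to $1$, $\mathrm{DemixHat}(\tilde P_1^\dagger,\ldots,\tilde P_L^\dagger)$ halts and its output satisfies
\begin{equation}\label{error}
\min_\sigma\max_{i\in[L]}\|\est Q_i-P_{\sigma(i)}\|\leq N^{-\alpha},
\end{equation}
where $\sigma$ ranges over the permutations of $[L]$.
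\end{thm}

Corollary \ref{partial} carries over as well. Label the outputs by a minimizing $\sigma$, and let $\est P_j$ be the one matched with $P_j$. By Proposition \ref{stable}, $\est\kappa(\tilde P_i^\dagger\mid\est P_j)-\pi_{i,j}$ is negligible. So the test $\est\kappa(\tilde P_i^\dagger\mid\est P_j)>\tau$ decides whether $\pi_{i,j}>0$, with probability tending to $1$.

Theorem 4 of \citet{ks16} asserts \eqref{error} with an arbitrary fixed $\epsilon>0$ on the right, but for a penalized estimator. When every $n_i$ equals $N$, that estimator is
\begin{equation}\label{penal}
\check\kappa(\est F\mid\est H)=\inf_{E\in\sE:\ \est H(E)>b\gamma}\frac{\est F(E)+a\gamma}{\est H(E)-b\gamma},
\qquad \gamma=3\sqrt{\frac{V\log(N+1)+\log(2N)}{N}},
\end{equation}
where $a$ and $b$ count how many of the $L$ samples enter $\est F$ and $\est H$, respectively. In that form the assertion is false.

\begin{prop}\label{counter}
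There is a model on $\R$ with $L=3$, satisfying \textbf{(A$''$)} and \textbf{(B$'$)}, with the following property. If $\sE$ is the class of open intervals, $n_1=n_2=n_3$, and DemixHat is run with $\check\kappa$, then the left side of \eqref{error} exceeds $1/5$ with probability tending to $1$.
\end{prop}

\section{Discussion}

Joint irreducibility enters the proof of Theorem \ref{demix} only through Proposition \ref{coords}, and randomness serves only to break ties in \eqref{ratio}. The restriction to square $\bm\Pi$ is harmless. Given more than $L$ contaminated distributions and a mixing matrix of rank $L$, one first forms $L$ random mixtures of them, as \citet{ks16} suggest. If the weights are independent and uniform, the new mixing matrix is almost surely invertible, because its determinant is a polynomial in the weights that is not identically zero.

The difficulty with \eqref{penal} is that its penalty is calibrated to empirical distributions. Taking a residue divides the error by $1-\kappa^*$, after which the penalty may no longer cover it. (In the proof of Lemma 11 of \citet{ks16}, this appears as constants that depend on the set over which an infimum is then taken.) The cutoff $\tau$ dominates the errors at every depth of the recursion. Its drawback is that Theorem \ref{estim} may take effect only for very large $N$, and we make no claim that $1/\log N$ is a good choice in practice.

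\section{Appendix}

\subsection{Mixture Proportions}\label{app_general}

\begin{proof}[Proof of Proposition \ref{coords}]
Suppose that $\bm c^T\bm P\geq0$. For every $t>0$, the measure $(\bm e_1+t\bm c)^T\bm P$ is a positive multiple of a distribution, so $\bm e_1+t\bm c\geq0$ by \textbf{(A$'$)}. Letting $t\to\infty$ gives $\bm c\geq0$. Thus $\bm c^T\bm P\geq0$ if and only if $\bm c\geq0$. Applying this to $\pm\bm c$ gives injectivity, and applying it to $\bm x-\kappa\bm y$ gives \eqref{ratio}.
\end{proof}

\subsection{Demixing Mixed Membership Models}\label{app_demix}

Let $L\geq3$, and consider round $m\geq2$ of the main loop on inputs $\bm\pi_1,\ldots,\bm\pi_L$, whether or not the algorithm reaches that round. For $i=2,\ldots,L$, the proportions of $Q$, $X_i$ and $R_i$ are
\begin{equation*}
\bm q=\sum_{k=2}^L w_k\bm\pi_k,\qquad
\bm x_i=\tfrac1m\bm\pi_i+\tfrac{m-1}m\bm q,\qquad
\bm r_i=\Res(\bm x_i\mid\bm\pi_1).
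\end{equation*}
The residues are defined, since \textbf{(B$'$)} gives $\bm x_i\neq\bm\pi_1$.

\begin{lemma}\label{elim}
Assume \textbf{(A$'$)} and \textbf{(B$'$)}.
\begin{enumerate}
\item In every round, $\bm r_2,\ldots,\bm r_L$ are linearly independent. In particular, $T_m$ is defined.
\item If $T_m<1$, then $\bm r_2,\ldots,\bm r_L$ have a common zero coordinate.
\item For almost every $\bm w$, we have $\limsup_{m\to\infty}T_m<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{1.} The span of $\bm\pi_1,\bm r_2,\ldots,\bm r_L$ contains each $\bm x_i$, hence $\bm q=\sum_i w_i\bm x_i$, hence each $\bm\pi_i=m\bm x_i-(m-1)\bm q$. So these $L$ vectors are a basis of $\R^L$.

\emph{2.} Being a residue, $\bm r_2$ vanishes at some coordinate $p$. If $r_{k,p}>0$ for some $k$, then $\kappa^*(\bm r_2\mid\bm r_k)=0$ by \eqref{ratio}. This gives $\Res(\bm r_2\mid\bm r_k)=\bm r_2$, and so $T_m=1$.

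\emph{3.} For each $p$ with $\pi_{1,p}>0$ and each $j\neq p$, consider the linear form
\begin{equation*}
\ell_{j,p}(\bm x)=x_j-\frac{x_p}{\pi_{1,p}}\,\pi_{1,j}.
\end{equation*}
The index $p$ is a pivot of $(\bm x,\bm\pi_1)$ exactly when $\ell_{j,p}(\bm x)\geq0$ for all $j\neq p$. Each form is nonzero and vanishes at $\bm\pi_1$, so it cannot vanish at all of $\bm\pi_2,\ldots,\bm\pi_L$. Hence, for almost every $\bm w$, none of the numbers $\ell_{j,p}(\bm q)=\sum_k w_k\ell_{j,p}(\bm\pi_k)$ is zero.

Fix such a $\bm w$ and a pivot $p$ of $(\bm q,\bm\pi_1)$. Then $\ell_{j,p}(\bm q)>0$ for all $j\neq p$. Since $\bm x_i\to\bm q$, there is $c>0$ such that, for all large $m$, we have $\ell_{j,p}(\bm x_i)\geq c$ for all $i$ and all $j\neq p$. So $p$ is a pivot of every $(\bm x_i,\bm\pi_1)$, and
\begin{equation*}
r_{i,p}=0,\qquad r_{i,j}=\frac{\ell_{j,p}(\bm x_i)}{1-\kappa^*(\bm x_i\mid\bm\pi_1)}\geq c\quad(j\neq p).
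\end{equation*}
For $i\neq k$, the vector $\bm g=\Res(\bm r_i\mid\bm r_k)$ vanishes at a pivot $j$ of $(\bm r_i,\bm r_k)$, and $j\neq p$ because $r_{k,j}>0$. If $\kappa\bm g\leq\bm r_i$, then summing over the coordinates other than $j$ gives $\kappa\leq1-r_{i,j}\leq1-c$. Thus $T_m\leq1-c$ for all large $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{demix}]
We use induction on $L$. Let $L=2$. When $\bm x\neq\bm y$, a pivot $p$ of $(\bm x,\bm y)$ has $x_p<y_p$, since $\kappa^*(\bm x\mid\bm y)<1$. So $(\bm\pi_1,\bm\pi_2)$ and $(\bm\pi_2,\bm\pi_1)$ have different pivots. The two residues vanish at different coordinates, and are therefore $\bm e_1$ and $\bm e_2$ in some order.

Let $L\geq3$. By Lemma \ref{elim}, the main loop almost surely stops, and $R_2,\ldots,R_L$ are then linearly independent mixtures of $\{P_j:j\neq p\}$ for some $p$. By induction, the recursive call almost surely returns these $L-1$ base distributions. The last loop starts from $\frac1L\sum_i\bm\pi_i$, whose $p$th coordinate is positive because $\bm\Pi$ has no zero column. By \eqref{ratio}, taking the residue with respect to $\bm e_j$, $j\neq p$, sets coordinate $j$ to zero and multiplies the others by a positive number. Doing so for every $j\neq p$, in any order, leaves $\bm e_p$.
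\end{proof}

\subsection{Estimation}

\begin{proof}[Proof of Proposition \ref{stable}]
Let $\kappa=\kappa^*(F\mid H)\in[0,1]$ and $\delta=\|\est F-F\|+\|\est H-H\|$. For every $E\in\sE$ with $\est H(E)\geq\tau$,
\begin{equation*}
\left|\frac{\est F(E)}{\est H(E)}-\kappa-\frac{(F-\kappa H)(E)}{\est H(E)}\right|\leq\frac{\delta}{\tau}.
\end{equation*}
Since $F-\kappa H\geq0$, this gives $\est\kappa\geq\kappa-\delta/\tau$. Let $p$ be a pivot of the proportions of $(F,H)$. Then $(F-\kappa H)(B_p)=0$ and $H(B_p)>0$. With probability tending to $1$ we have $\est H(B_p)\geq\tau$, and taking $E=B_p$ gives $\est\kappa\leq\kappa+\delta/\tau$. As $\delta/\tau=\delta\log N$ is negligible, so is $\est\kappa-\kappa$.

If $F\neq H$, put $G=\Res(F\mid H)$ and $\est G=\ResHat(\est F\mid\est H)$. From $F=\kappa H+(1-\kappa)G$ we get
\begin{equation}\label{identity}
(1-\est\kappa)(\est G-G)=(\est F-F)-\est\kappa(\est H-H)+(\est\kappa-\kappa)(G-H).
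\end{equation}
The right side has negligible norm, and $1-\est\kappa\to1-\kappa>0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{estim}]
We show by induction on $L$ that the left side of \eqref{error} is negligible whenever the inputs are accurate for $\tilde P_1,\ldots,\tilde P_L$. For $L=2$, this follows from Theorem \ref{demix} and Proposition \ref{stable}.

Let $L\geq3$. The weights $\bm w$ are independent of the inputs, so by bounded convergence we may fix $\bm w$ with $\limsup_m T_m<1$. Choose $m_0$ with $T_{m_0}<1-2^{-m_0-1}$. By Proposition \ref{stable}, in each fixed round the $\est R_i$s are accurate for the $R_i$s, and $\est T_m\to T_m$ in probability. So, with probability tending to $1$, the loop stops in a round $m\leq m_0$ for which $T_m<1$. By a union bound, it suffices to treat the algorithm that is made to leave the loop in one fixed such round.

In that round, Lemma \ref{elim} shows that $R_2,\ldots,R_L$ are linearly independent mixtures of $\{P_j:j\neq p\}$ for some $p$. By induction, the outputs of the recursive call, suitably relabeled, are accurate for these $P_j$s. For each of the finitely many orders in which they may be listed, the exact last loop produces $P_p$, as in the proof of Theorem \ref{demix}. Applying Proposition \ref{stable} to its $L-1$ steps shows that $\est Q_L$ is accurate for $P_p$.
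\end{proof}

\subsection{The Penalized Estimator}

None of the preceding proofs depends on this subsection.

\begin{proof}[Proof of Proposition \ref{counter}]
Let $P_j$ be uniform on $(j-1,j)$ for $j=1,2,3$, let $U$ be uniform on $(0,3)$, and take
\begin{equation*}
\tilde P_1=U,\qquad\tilde P_2=\tfrac34U+\tfrac14P_1,\qquad\tilde P_3=\tfrac34U+\tfrac14P_3.
\end{equation*}
Both hypotheses hold. By bounded convergence, we may fix $\bm w=(w,1-w)$ with $0<w<1$. In round $m=2$ we have $X_i=\frac34U+\frac14R_i$, where
\begin{equation*}
\bm r_2=\tfrac12(1+w,\,0,\,1-w)^T,\qquad\bm r_3=\tfrac12(w,\,0,\,2-w)^T.
\end{equation*}
Note that $r_{2,3}\leq r_{3,3}/2$ and $r_{3,1}\leq r_{2,1}/2$. An empirical distribution function has uniform error above $t$ with probability at most $2e^{-2Nt^2}$ \citep{massart}. Since $\sqrt N\gamma\to\infty$, the estimates $\est U=\tilde P_1^\dagger$ and $\est X_i$ have errors $o_P(\gamma)$, uniformly on $\sE$.

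\emph{Step 1: the first residues.} Here $a=2$ and $b=1$ in \eqref{penal}, so
\begin{equation*}
4\check\kappa(\est X_i\mid\est U)-3=\inf_{E:\ \est U(E)>\gamma}\frac{R_i(E)+11\gamma+o_P(\gamma)}{\est U(E)-\gamma}=33\gamma+o_P(\gamma).
\end{equation*}
For the upper bound in the last equality, take $E=(1,2)$. For the lower bound, note that with probability tending to $1$, every denominator is at most $U(E)\leq CR_i(E)+\frac13$ for a constant $C=C(w)$. Every ratio is then at least $\min\{1/C,\,33\gamma+o_P(\gamma)\}$. The identity \eqref{identity} holds for any estimate of $\kappa^*$, and yields
\begin{equation*}
\|\est R_i-R_i-33\gamma(R_i-U)\|=o_P(\gamma).
\end{equation*}

\emph{Step 2: the second residues.} Now $a=b=3$. Fix $\eta\in(0,1)$, and let $t=(14+\eta)/r_{3,3}$ and $E=(1,2+t\gamma)$. By Step 1, $\est R_i(E)=(t\,r_{i,3}-11+o_P(1))\gamma$. Since $t\,r_{2,3}\leq15/2$,
\begin{equation*}
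\est R_3(E)-3\gamma=(\eta+o_P(1))\gamma,\qquad
\est R_2(E)+3\gamma\leq(-\tfrac12+o_P(1))\gamma.
\end{equation*}
As $\eta$ is arbitrary, $\check\kappa(\est R_2\mid\est R_3)\to-\infty$ in probability. Consequently
\begin{equation*}
\ResHat(\est R_2\mid\est R_3)=\est R_3+\frac{\est R_2-\est R_3}{1-\check\kappa(\est R_2\mid\est R_3)}
\end{equation*}
converges to $R_3$ in probability, uniformly on $\sE$. The same argument with intervals $(1-t\gamma,2)$ shows that $\ResHat(\est R_3\mid\est R_2)$ converges to $R_2$.

\emph{Step 3: the output.} Evaluating the two infima in $\est T_2$ at $(2,3)$ and $(0,1)$, respectively, gives $\est T_2\leq\frac12+o_P(1)$. The threshold is $\frac78$, so the loop stops at $m=2$ with probability tending to $1$. By Step 2, the first two outputs converge to $R_3$ and $R_2$. These give the interval $(0,1)$ masses $w/2$ and $(1+w)/2$, one of which lies in $[\frac14,\frac34]$. Every base distribution gives that interval mass $0$ or $1$, so the error is at least $\frac14-o_P(1)$.
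\end{proof}

\end{document}
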